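# The Competition Complexity of Prophet Inequalities with Dependent Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

The competition complexity of a prophet inequality is the number of copies of an instance that an online algorithm needs to earn a $(1-\varepsilon)$-fraction of the expected maximum of one copy. Ezra and Garbuz showed that for $n$ arbitrarily correlated rewards it is $\Theta(n+\log\log(1/\varepsilon))$, provided that the copies are mutually independent. We ask what happens when the copies depend on each other, and answer this for three standard relaxations of independence.

1. For exchangeable copies, the complexity is asymptotic to $e(1-\varepsilon)n+\lambda(\varepsilon)$, where $\lambda(\varepsilon)\sim2\sqrt{\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)}$. It is attained by an algorithm that knows nothing about the distribution.
2. For pairwise independent copies, it is asymptotic to $(1-\varepsilon)n+\log_\varphi\ln(1/\varepsilon)$, where $\varphi$ is the golden ratio. For $r$-wise independent copies, the base is the $r$-bonacci constant.
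3. For copies that form a Markov chain, no number of copies has a better worst-case guarantee than a single copy, however fast the chain mixes.

## 1 Introduction

A prophet inequality compares a decision-maker, who sees $n$ random rewards in sequence and may keep one at the moment it appears, with a prophet who takes the largest. For independent rewards with known distributions, the decision-maker can secure half of the prophet's expected value [KS78], and one threshold is enough for this [S84]. Under arbitrary correlations the best guarantee is $1/n$ [HK83].

Resource augmentation, in the spirit of Bulow and Klemperer [BK96], asks how many copies of the instance make up for this disadvantage. To reach a $(1-\varepsilon)$-fraction of the prophet's value on one copy, $\Theta(\log\log(1/\varepsilon))$ copies are necessary and sufficient, both for i.i.d. rewards [BCDV22] and for independent rewards [BCD+24]. Ezra and Garbuz [EG24a] allowed arbitrary correlations inside a copy and obtained $\Theta(n+\log\log(1/\varepsilon))$. In all of these results, different copies are mutually independent.

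Ezra and Garbuz motivate their model with a seller of an umbrella. A copy is one day's buyers, and their values are correlated through the weather. But weather also links one day to another. Rain today makes rain tomorrow more likely, and a whole season may be wet or dry without the seller knowing which. This leads to our question: *how much independence between the days does the seller need?*

### 1.1 Our Contribution

We keep the block arrival model of [EG24a]. All copies have the same distribution, and the benchmark is the expected maximum of one copy. We relax only the joint law of the copies.

**Structural Contribution.** Being close to independent is not enough. We construct a stationary Markov chain of copies in which conditioning on the past changes the law of the future by arbitrarily little, yet additional copies do not improve the ratio $1/n$ (Proposition 5.1). Pairwise independence, on the other hand, is enough. So is exchangeability, although exchangeable copies can be very strongly correlated.

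**Quantitative Contribution.** Let $\varphi_r\in(1,2)$ be the positive root of $x^r=x^{r-1}+\dots+x+1$. Thus $\varphi_2$ is the golden ratio, and $\varphi_r$ increases to $2$. Let
$$\lambda(\varepsilon)=\min\{j\ge1:\ 1!\,2!\cdots j!\ge1/\varepsilon\}.$$
As $\varepsilon\to0$, Stirling's formula gives
$$\ln\frac1\varepsilon=\Big(\frac12+o(1)\Big)\lambda(\varepsilon)^2\ln\lambda(\varepsilon),\qquad \lambda(\varepsilon)=(2+o(1))\sqrt{\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}}.\tag{1}$$

| Copies | Competition complexity | Reference |
|---|---|---|
| Independent | $\Theta(n+\log\log(1/\varepsilon))$ | [EG24a] |
| **$r$-wise independent, $r\ge2$** | $(1+o(1))\big((1-\varepsilon)n+\log_{\varphi_r}\ln(1/\varepsilon)\big)$ | Theorems 4.1, 5.7 |
| **Exchangeable** | $(1+o(1))\big(e(1-\varepsilon)n+\lambda(\varepsilon)\big)$ | Theorems 3.1, 5.3 |
| **Rapidly mixing Markov chain** | $\infty$ if $\varepsilon<1-1/n$ | Proposition 5.1 |

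*Table 1: New results are in bold. Here $n\ge2$, $0<\varepsilon\le1/2$, and $o(1)$ tends to zero as $n+1/\varepsilon\to\infty$.*

The upper and lower bounds match to first order in every regime, including when the two terms have the same order of magnitude.

**Unknown Distributions.** Our algorithm for exchangeable copies needs only $n$ and $\varepsilon$. It therefore also applies to independent copies of an unknown distribution. It applies as well to adversarially chosen copies in random order, with their average maximum as the benchmark. Our lower bound uses a known mixture of i.i.d. sequences. Hence all of these models have the same complexity to first order.

### 1.2 Our Techniques

**Exchangeable Copies.** We cover the highest values by running the secretary rule over the copies, looking at one random position in each. Two empirical thresholds cover the intermediate values. These phases earn a surplus proportional to the spread of the maxima seen so far.

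The main new step spends this surplus on thresholds that lie far *below* every maximum seen. Passing such a threshold requires a new minimum, so the probability of reaching round $t$ decays like $1/t!$. We can therefore afford a threshold that is roughly $t!$ spreads down. If that round also fails, the spread itself grows by this factor. The factorials multiply, which explains $\lambda(\varepsilon)$.

**Limited Independence.** The algorithm of [EG24a] sets each quantile threshold equal to the probability that all previous rounds failed, so the quantile is squared in every round. Under pairwise independence, only the last two rounds can be used to bound this probability. Squaring is then replaced by a Fibonacci recursion. We show that this loss is unavoidable, even for algorithms that know the joint law.

**Lower Bounds.** Both matching lower bounds have two parts. The first rewards an algorithm for waiting through about $en$ copies, or about $n$ copies under limited independence. The second plants a few unlikely patterns, one of which must hurt any algorithm that is still waiting. We balance the parts so that the probability of waiting cancels, which makes the two terms add.

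### 1.3 Further Related Work

**Competition Complexity.** The closest work is [EG24a]. Its pairwise independent case concerns rewards inside a copy, and its copies remain mutually independent. For independent rewards in uniformly random order, Ezra and Garbuz [EG24b] obtained $\Theta(\sqrt{\log(1/\varepsilon)})$. Azar and Biran [AB26] study cost minimization with independent copies.

**Correlations.** Without additional copies, prophet inequalities have been studied under pairwise independence [CGLW21, AW26], linear correlations [ISW20], Markov random fields [LPS24], and a common latent variable [CFJ+26].

**Unknown Distributions and Mixtures.** Against the maximum of the whole sequence, the optimal ratio is $1/e$ for unknown i.i.d. rewards [CDFS19] and for known mixtures of i.i.d. rewards [CDF+21]. Fischer and Schewior [FS26] refine this in terms of the number of components.

Our Lemma 5.4 borrows two ideas from this area. One is the uniform distribution with an unknown endpoint, from the game of googol [F89]. The other is a prior inversely proportional to the top value, as in [FS26]. We combine them with the martingale instance of Hill and Kertz [HK83].

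## 2 Model

**Instances.** An instance with $k$ copies is a random sequence $v^{(1)},\dots,v^{(k)}$ of identically distributed vectors in $\mathbb R_{\ge0}^n$. The coordinates of a vector may be arbitrarily correlated. We write
$$M_t=\max_i v^{(t)}_i,\qquad \mathrm{OPT}=\mathbb E[M_1]<\infty .$$
In round $t$, the rewards $v^{(t)}_1,\dots,v^{(t)}_n$ are revealed in this order. An online algorithm may accept one reward, at the moment it is revealed. We denote the accepted value by $\mathrm{ALG}$, with $\mathrm{ALG}=0$ if nothing is accepted. Throughout, $n\ge2$ and $0<\varepsilon\le1/2$.

**Dependence Between Copies.** The copies are *$r$-wise independent* if any $r$ or fewer of the vectors are mutually independent. They are *exchangeable* if their joint law is invariant under permutations of the copies. They are *conditionally i.i.d.* if they are i.i.d. given some hidden random variable, which implies exchangeability.

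**Definition 2.1 (Competition Complexity).** The competition complexity of a class of instances is the least $k$ such that every instance in the class with $k$ copies admits an online algorithm with $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$. The algorithm may depend on the joint law. We write $k_{\rm ex}(n,\varepsilon)$ for exchangeable copies and $k_r(n,\varepsilon)$ for $r$-wise independent copies.

If $k$ copies suffice, so does any larger number, since later copies can be ignored. In lower bounds we may assume that the algorithm is deterministic, by fixing its random bits.

**Ties.** Our algorithms give each copy an independent uniform tag $U_t\in[0,1]$. A reward *beats* a reward of another copy if its pair (value, tag) is lexicographically larger. Almost surely, this ranks $M_1,\dots,M_k$ strictly.

**Observation 2.2.** For exchangeable copies, given the unordered set of the first $t$ tagged copies, their order is uniformly random. In particular, the ranking of $M_1,\dots,M_t$ is uniform and independent of this set.

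## 3 Competition Complexity of the Exchangeable Case

We use the parameters
$$s=\max\{\lceil(1-\varepsilon)n\rceil+1,\ s_0\},\quad m=\lceil es\rceil,\quad \rho=\lceil s^{2/3}\rceil,\quad \ell=18\rho,\quad K=m+2\ell .$$
Here $s_0$ is an absolute constant, large enough that every $s\ge s_0$ satisfies
$$K\le3s\qquad\text{and}\qquad e^{-\rho/4}+e^{-6s^{1/3}}\le\frac1{2K^4}.\tag{2}$$
Let $\overline M_t$ and $\underline M_t$ be the largest and smallest of $M_1,\dots,M_t$. Define the *spread* $\Delta_t$ and, for $t>K$, the multiplier $g_t$ by
$$\Delta_t=\overline M_t-(1-\varepsilon)\underline M_t,\qquad g_t=\frac{(t-4)!}{(K-3)!}\ge1 .$$

> **Algorithm 1: Exchangeable copies**
>
> **Sample** (rounds $1,\dots,s$). Accept nothing. Let $T'$ and $T''$ be the best and the $\rho$-th best of $M_1,\dots,M_s$.
>
> **Phase 1** (rounds $s+1,\dots,m$). In round $t$, draw a position uniformly from $[n]$. Accept the reward in that position if it beats all of $M_1,\dots,M_{t-1}$.
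>
> **Phase 2** (rounds $m+1,\dots,K$). For $\ell$ rounds, accept the first reward that beats $T'$. For the next $\ell$ rounds, accept the first reward that beats $T''$.
>
> **Phase 3** (rounds $K+1,\dots,K+1+\lambda(\varepsilon)$). In round $t$, accept the first reward that is at least $T_t=\overline M_{t-1}-g_t\Delta_{t-1}$.

**Theorem 3.1.** *On every exchangeable instance, Algorithm 1 achieves $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$. Hence*
$$k_{\rm ex}(n,\varepsilon)\le e(1-\varepsilon)n+\lambda(\varepsilon)+O(n^{2/3}).$$

Let $W=\mathrm{ALG}$ if the algorithm stops by round $K$, and $W=\underline M_K$ otherwise. We show that $W$ exceeds the target by a surplus, and that Phase 3 costs at most this surplus.

Let $E$ be the event that no maximum in the last $\ell$ rounds of Phase 2 beats $T''$. Phase 3 is reached only if $E$ occurs. The event says that the best $\rho$ among these $\ell$ copies and the sample all lie in the sample. Therefore
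$$q:=\Pr[E]=\frac{\binom s\rho}{\binom{s+\ell}\rho}\le\Big(\frac{s}{s+\ell}\Big)^{\rho}\le e^{-\rho\ell/(3s)}\le e^{-6s^{1/3}}.\tag{3}$$

**Lemma 3.2.** $\mathbb E[W]\ge(1-\varepsilon)\mathrm{OPT}+\mathbb E[\Delta_K]/K^2$.

*Proof.* Condition on the unordered set of the first $K$ tagged copies. A reward accepted by round $K$ beats an earlier maximum, so $W\ge\underline M_K$ always.

Fix $y\in(\underline M_K,\overline M_K]$. Call a copy *good* if its maximum is at least $y$, and let $j\in[K-1]$ be the number of good copies. We claim that
$$\Pr[W\ge y]\ge(1-\varepsilon)\frac jK+\frac1{K^2}.\tag{4}$$

**Case 1: $j=1$.** The good copy arrives in a given round $t\in(s,m]$ with probability $1/K$. Given this, the best of the first $t-1$ copies lies in the sample with probability $s/(t-1)$, and then round $t$ is reached. The random position holds the maximum with probability at least $1/n$. Thus
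$$\Pr[W\ge y]\ge\frac{s}{Kn}\sum_{t=s+1}^m\frac1{t-1}\ge\frac s{Kn}\ln\frac ms\ge\frac{1-\varepsilon}K+\frac1{Kn}.$$
Since $n\le2s\le K$, this gives (4).

**Case 2: $2\le j<6\rho$.** Suppose that the second best copy lies in the sample and the best copy lies in the first $\ell$ rounds of Phase 2. Then the algorithm reaches the best copy and accepts a reward that beats $T'\ge y$. This happens with probability
$$\frac{\ell}{K}\cdot\frac s{K-1}\ge\frac{6\rho}K\ge\frac{j+1}K .$$

**Case 3: $6\rho\le j<K$.** The number $X$ of good copies in the sample is hypergeometric with mean $\mu=js/K\ge2\rho$. The Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ holds for sampling without replacement [H63], so $\Pr[X<\rho]\le e^{-\rho/4}$.

If $X\ge\rho$, then $T''\ge y$, and any reward accepted in Phase 1 or 2 is at least $y$. If moreover $E$ fails, some such reward is accepted. By (2) and (3),
$$\Pr[W\ge y]\ge1-\frac1{2K^4}\ge\frac jK+\frac1{K^2}.$$

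This proves (4). Let $A$ be the average of $M_1,\dots,M_K$. Integrating (4) over $y$ shows that the conditional expectation of $W$ is at least
$$\underline M_K+(1-\varepsilon)(A-\underline M_K)+\frac{\overline M_K-\underline M_K}{K^2}\ \ge\ (1-\varepsilon)A+\frac{\Delta_K}{K^2}.$$
The lemma follows since $\mathbb E[A]=\mathrm{OPT}$. ∎

**Lemma 3.3.** *Algorithm 1 always accepts a reward.*

*Proof.* Suppose that round $t>K$ ends without an acceptance. Then $M_t<T_t\le\underline M_{t-1}$. Consequently $\overline M_t=\overline M_{t-1}$ and $\Delta_t\ge\overline M_t-M_t\ge g_t\Delta_{t-1}$.

We also have $\Delta_K\ge\varepsilon\overline M_K$ and $g_{K+1+i}\ge i!$. So if the last round $k=K+1+\lambda(\varepsilon)$ is reached, then
$$T_k\le\overline M_K\Big(1-\varepsilon\prod_{t=K+1}^kg_t\Big)\le0,$$
and its first reward is accepted. ∎

**Lemma 3.4.** $\mathbb E[W-\mathrm{ALG}]\le\mathbb E[\Delta_K]/K^2$.

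*Proof.* For $t>K$, let $E_t$ be the event that $E$ occurs and that, for every $K<u<t$, the maximum $M_u$ ranks last among $M_1,\dots,M_u$. Reaching round $t$ implies $E_t$.

The event $E_t$ depends only on the ranking of the first $t-1$ copies, and $\Delta_{t-1}$ depends only on their unordered set. By Observation 2.2 the two are independent, and $\Pr[E_t]=q\,K!/(t-1)!$.

Next, $\overline M_{t-1}-\underline M_{t-1}\le\sum_{u<t}|M_u-M_1|$. By exchangeability, each term has expectation at most $\mathbb E[\overline M_K-\underline M_K]$. Together with $\underline M_{t-1}\le\underline M_K$, this gives $\mathbb E[\Delta_{t-1}]\le t\,\mathbb E[\Delta_K]$.

If the algorithm stops in round $t>K$, then $W-\mathrm{ALG}\le\overline M_{t-1}-T_t=g_t\Delta_{t-1}$. By Lemma 3.3 it always stops, so
$$\begin{aligned}
\mathbb E[W-\mathrm{ALG}]&\le\sum_{t>K}g_t\cdot\frac{q\,K!}{(t-1)!}\cdot t\,\mathbb E[\Delta_K]\\
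&\le 2qK(K-1)(K-2)\,\mathbb E[\Delta_K]\sum_{t>K}\frac1{(t-2)(t-3)}\\
&\le2qK^2\,\mathbb E[\Delta_K].
\end{aligned}$$
The second inequality uses $t/(t-1)\le2$, and the third holds because the series telescopes to $1/(K-2)$. Finally, $q\le1/(2K^4)$ by (2) and (3). ∎

Theorem 3.1 follows from Lemmas 3.2 and 3.4.

## 4 Competition Complexity of the $r$-wise Independent Case

The algorithm of this section needs only the distribution of $M_1$. Define the *quantile* of a reward $x$ in copy $t$ as
$$\Pr[M_1<x]+U_t\Pr[M_1=x].$$
This is nondecreasing in $x$. The quantiles $Q_t$ of the maxima $M_t$ are uniform on $[0,1]$ and $r$-wise independent. Set
$$m=\lceil(1-\varepsilon)n\rceil+1,\qquad L=1+\big\lceil\log_{\varphi_r}\big(m^2\ln(1/\varepsilon)\big)\big\rceil,$$
$$p_1=1-\frac1{m^2},\qquad p_{t+1}=\prod_{i=\max\{1,t-r+1\}}^{t}p_i .$$

> **Algorithm 2: $r$-wise independent copies**
>
> **Phase 1** ($m$ rounds). In each round, draw a position uniformly from $[n]$. Accept the reward in that position if its quantile exceeds $p_1$.
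>
> **Phase 2** ($L$ rounds). In the $t$-th round of the phase, accept the first reward whose quantile exceeds $p_t$.

**Theorem 4.1.** *For $r\ge2$, Algorithm 2 achieves $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$ on every $r$-wise independent instance. Hence*
$$k_r(n,\varepsilon)\le(1-\varepsilon)n+\log_{\varphi_r}\ln(1/\varepsilon)+O(\log n).$$

*Proof.* Let $Y$ be the quantile of the accepted reward, with $Y=0$ if there is none. If $Y>\Pr[M_1\le y]$, then $\mathrm{ALG}>y$. It therefore suffices to prove that $\Pr[Y>u]\ge(1-\varepsilon)(1-u)$ for every $u\in[0,1]$.

**Case 1: $u\ge p_1$.** For $t\le m$, let $A_t$ be the event that the reward examined in round $t$ has quantile above $u$. Then $\Pr[A_t]\ge(1-u)/n$. The events
$$A_t\cap\{Q_{t'}\le p_1\text{ for all }t'<t\}$$
are disjoint, and each implies $Y>u$. By pairwise independence and a union bound, each has probability at least $(1-1/m)\Pr[A_t]$. Summing over $t$ gives
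$$\Pr[Y>u]\ge\frac{(m-1)(1-u)}n\ge(1-\varepsilon)(1-u).$$

**Case 2: $u<p_1$.** Write $p_t=p_1^{f_t}$. The sequence $f_t$ is nondecreasing, with $f_1=1$ and $f_t=2^{t-2}$ for $2\le t\le r+1$. Induction on the recurrence gives $f_t\ge\varphi_r^{t-2}$ for all $t$. Hence $p_{L+1}\le\exp(-\varphi_r^{L-1}/m^2)\le\varepsilon$.

Let $t\le L$ be the largest index with $p_t>u$. Every reward accepted up to the $t$-th round of Phase 2 has quantile above $u$. If none is accepted, then in each of the last $\min\{r,t\}$ of these rounds the maximum fails to exceed its threshold. By $r$-wise independence, this has probability $p_{t+1}\le\max\{u,\varepsilon\}$. So
$$\Pr[Y>u]\ge1-\max\{u,\varepsilon\}\ge(1-\varepsilon)(1-u).\qquad∎$$

## 5 Hardness Results

We use the instance of Hill and Kertz [HK83], which we call a *ladder* with base $\xi>1$. It is the random vector $\Lambda$ with $\Lambda_i=\xi^{i-1}\mathbf 1[J\ge i]$, where $J\in[n]$ and $\Pr[J\ge i]=\xi^{-(i-1)}$. It is a martingale, so every stopping rule earns at most $1$ in expectation, while
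$$n(1-1/\xi)\le\mathbb E[\max_i\Lambda_i]\le n.$$
The *full ladder* is the realization $(1,\xi,\dots,\xi^{n-1})$.

### 5.1 Markov Copies

The next instance is a stationary ladder that runs across the boundaries between copies. Its geometric scale resembles that of [EG24a, Proposition 6.3].

**Proposition 5.1.** *For all $n,k$ and $\delta>0$, there is an instance whose $k$ copies form a stationary finite-state Markov chain such that:*

1. *given any values of the first $t$ copies, the joint law of the later copies is within total variation distance $\delta$ of their unconditional law;*
2. *every algorithm has $\mathbb E[\mathrm{ALG}]\le(1+\delta)\mathrm{OPT}/n$.*

Note that a random position of a single copy already earns $\mathrm{OPT}/n$.

*Proof.* Let $Y_1,Y_2,\dots$ be the stationary chain on $\{0,\dots,N\}$ that moves from $y$ to $\min\{y+1,N\}$ with probability $1/\xi$, and to $0$ otherwise. Its stationary probabilities are $(1-1/\xi)\xi^{-y}$ for $y<N$, and $\xi^{-N}$ for $y=N$. The $i$-th reward overall is $\xi^{Y_i}$, and the copies are consecutive blocks of $n$ rewards.

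Whatever the past, the chain restarts at $0$ in the next step with probability $1-1/\xi$. This proves the first claim when $\xi\ge1/\delta$.

The process $\xi^{Y_i}-i$ is a supermartingale. Hence every algorithm earns at most $\mathbb E[\xi^{Y_1}]+nk\le N+1+nk$.

For the prophet, consider the events $\{Y_i=y,\ Y_{i+1}=0\}$ with $i\in[n]$ and $n\le y<N$. They are disjoint, because $Y_i\ge n$ forces $Y_1,\dots,Y_i>0$. Each contributes at least $(1-1/\xi)^2$ to $\mathbb E[M_1]$. Thus $\mathrm{OPT}\ge n(N-n)(1-1/\xi)^2$. Taking $\xi$ large and then $N$ large proves the second claim. ∎

### 5.2 Exchangeable Copies

The remaining lower bounds share a gadget. Given $0<c_1<\dots<c_{L+1}=1$, define for $j\in[L]$ the *dead end* $d_j$ and the *bait* $b_j$ by
$$d_j=(1-c_j,0,0,\dots,0),\qquad b_j=(1-c_j,1,0,\dots,0).$$
The *patterns* are $z_j=(d_1,\dots,d_{j-1},b_j)$ for $j\le L$, and $z_{L+1}=(d_1,\dots,d_L)$.

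**Observation 5.2.** Fix a deterministic algorithm and a history after which it has not stopped and $L$ copies remain. There is a $j\in[L+1]$ such that the algorithm earns $1-c_j$ whenever the remaining copies begin with $z_j$.

*Proof.* Feed the algorithm $d_1,\dots,d_L$. If it accepts the first reward of $d_j$, it does the same on $z_j$. Otherwise it earns $0$ on $z_{L+1}$. ∎

**Theorem 5.3.** *We have $k_{\rm ex}(n,\varepsilon)\ge(1-o(1))\big(e(1-\varepsilon)n+\lambda(\varepsilon)\big)$, even for conditionally i.i.d. copies.*

We first establish the factor $e$.

**Lemma 5.4.** *For every integer $N\ge2$, there is a conditionally i.i.d. sequence of copies with rewards at most $N^{n(N+1)}$ and $\mathrm{OPT}\ge1$ such that, for every $R$, every algorithm on $R$ copies satisfies*
$$\mathbb E[\mathrm{ALG}]\le\frac{R/e+1+(R^2+1)/\ln N}{n(1-1/N)}\cdot\mathrm{OPT}.$$

*Proof.* Draw a hidden $\theta\in[N]$ with $\Pr[\theta=x]=ZN^{-nx}$, where $Z$ is the normalizing constant. Given $\theta$, each copy independently draws a *label* $X$ uniformly from $[\theta]$.

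- If $X<\theta$, the copy is $N^{nX}$ times the full ladder with base $N$.
- If $X=\theta$, the copy is $N^{nX}$ times a fresh random ladder with base $N$.

Let $h=\sum_{x\le N}1/x\ge\ln N$. The copies with label $\theta$ alone give $\mathrm{OPT}\ge Zhn(1-1/N)$. We split the algorithm's reward into three parts.

*Copies with label below $\theta$.* Their rewards are at most $N^{n\theta-1}$, so they contribute at most $\sum_{x\le N}Z/N=Z$.

*Copies with label $\theta$, other than the first.* Given $\theta$, their expected number is at most $\binom R2/\theta^2$. Each yields at most $N^{n\theta}$ in expectation, since its ladder is a fresh martingale. They contribute at most $Z\binom R2\sum_xx^{-2}\le ZR^2$.

*The first copy with label $\theta$.* Let $\mathcal S$ be the set of label sequences $(x_1,\dots,x_t)$ such that the algorithm, fed the corresponding scaled full ladders, stops in round $t$. No member of $\mathcal S$ is a proper prefix of another. Give a sequence the weight $x_t^{-t}$ if $x_t$ exceeds all earlier labels, and the weight $0$ otherwise.

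Suppose the algorithm accepts a positive reward, in position $i$ of the first copy with label $\theta$. Everything it has seen agrees with full ladders, so the labels form a sequence in $\mathcal S$ of positive weight. This sequence determines $i$. The outcome has probability $ZN^{-nx_t}x_t^{-t}N^{-(i-1)}$ and reward $N^{nx_t+i-1}$. So this part contributes $Z$ times the total weight of $\mathcal S$.

To bound the weight, let $a_R=0$ and $a_t=a_{t+1}+\max\{1,a_{t+1}\}/t$ for $1\le t<R$. We claim that for any sequence of length $t\ge1$ with largest label $x$, its proper extensions in $\mathcal S$ have total weight at most $a_tx^{-t}$. This follows by backward induction. Splitting on whether the next label exceeds $x$, the weight is at most
$$x\cdot a_{t+1}x^{-(t+1)}+\max\{1,a_{t+1}\}\sum_{x'>x}(x')^{-(t+1)}\le a_tx^{-t}.$$
Summing over the first label, $\mathcal S$ has weight at most $h\max\{1,a_1\}$.

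If $a_1\ge1$, let $s$ be the largest index with $a_s\ge1$. Then $a_s=\sum_{u=s}^{R-1}1/u$, and $a_t=a_{t+1}(t+1)/t$ for $t<s$. Hence
$$a_1=sa_s\le1+s\ln(R/s)\le1+R/e.$$
The three parts sum to at most $Z\big(1+R^2+h(1+R/e)\big)$, as required. ∎

Letting $N\to\infty$ gives
$$k_{\rm ex}(n,\varepsilon)\ge e(1-\varepsilon)n-e.\tag{5}$$
To add the second term, we need a version in which the algorithm's deficit is not too small compared with the largest reward.

**Lemma 5.5.** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. For every $n$, there are an integer $m\ge0$ with $(1-\delta)en-C\le m\le en$ and a conditionally i.i.d. sequence with rewards in $[0,1]$, on which every algorithm with $m$ copies earns at most $\mathrm{OPT}-e^{-Cn}$.*

*Proof.* Let $D=\lceil4/\delta\rceil$. If $n<D$, take $m=0$ and let all rewards equal $1$.

Otherwise let $m=\lfloor(1-\delta)en\rfloor$. In the sequence of Lemma 5.4, keep each copy independently with probability $D/n$, and replace the others by zero vectors. This multiplies $\mathrm{OPT}$ by $D/n$. The number $R$ of copies kept among the first $m$ satisfies $\mathbb E[R]\le(1-\delta)eD$ and $\mathbb E[R^2]+1\le12D^2$. Conditioning on which copies are kept, Lemma 5.4 gives
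$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac{1-\delta+1/D+12D/\ln N}{1-1/N}\le1-\frac\delta2$$
for some $N$ that depends only on $\delta$. After dividing all rewards by $N^{n(N+1)}$, the deficit is at least $\frac{\delta}{2n}N^{-n(N+1)}$. This is at least $e^{-Cn}$ for a suitable $C$. ∎

**Lemma 5.6.** *Let $u^{(1)},u^{(2)},\dots$ be conditionally i.i.d. copies with rewards in $[0,1]$ and prophet value $\pi$. Suppose every algorithm on $m$ of them earns at most $\pi-\gamma$, where $0<\gamma\le1$. If $L\ge1$ and $k=m+L$ copies suffice for a $(1-\varepsilon)$-approximation on all conditionally i.i.d. instances, then*
$$\ln\frac1\varepsilon\le(L+2)\ln\frac{16}\gamma+\frac{(L+2)^2}2\ln(8k).$$

*Proof.* Let $c_{L+1}=1$, and for $j\in[L+1]$ let
$$c_{j-1}=\frac{\gamma\,c_j}{16(8k)^j},\qquad B=c_0,\qquad w_j=\frac{B(4k)^j}{c_j}.$$
Then $w_jc_{j-1}=B\gamma2^{-j}/16$. Since $c_{j-1}\ge B$, we get
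$$\sum_{j\ge1}w_jc_{j-1}\le\frac{B\gamma}{16},\qquad\sum_{j\ge1}w_j\le\frac\gamma{16}.\tag{6}$$

Let $w_0=1-\sum_{j\ge1}w_j$. Independently of $u$, draw a hidden *scenario* $j\in\{0,\dots,L+1\}$ with probability $w_j$. Call copy $t$ *ordinary* if it equals $\mathbf 1+Bu^{(t)}$.

- In scenario $0$, all copies are ordinary.
- In scenario $j\ge1$, each copy independently equals each vector of $z_j$ with probability $1/(2k)$, and is ordinary otherwise.

The copies are conditionally i.i.d., and $\mathrm{OPT}\le2$. In scenario $j\ge1$, every maximum is at least $1-c_{j-1}$. By (6),
$$\mathrm{OPT}\ge1+w_0B\pi-B\gamma/16 .$$

Fix an algorithm, and let $\sigma$ be the probability that it rejects the first $m$ copies when they are all ordinary. In scenario $0$, its expected excess over $1$ is at most $B(\pi-\gamma+\sigma)$. In the other scenarios the excess is at most $B$. Hence
$$\mathbb E[(\mathrm{ALG}-1)^+]\le w_0B(\pi-\gamma)+B\sigma+B\gamma/16 .$$

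Now fix $u^{(1)},\dots,u^{(m)}$ for which the algorithm rejects the $m$ ordinary copies, and take $j$ from Observation 5.2. Let $i=\min\{j,L\}$ be the length of $z_j$. In scenario $j$, the instance begins with $m$ ordinary copies followed by $z_j$ with probability
$$\Big(1-\frac i{2k}\Big)^m(2k)^{-i}\ge(4k)^{-j},$$
where we used $1-x\ge4^{-x}$ for $x\in[0,1/2]$. Since $w_j(4k)^{-j}c_j=B$, it follows that $\mathbb E[(1-\mathrm{ALG})^+]\ge B\sigma$.

The terms in $\sigma$ cancel, and we obtain
$$\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge w_0B\gamma-B\gamma/8\ge B\gamma/2.$$
Thus $\varepsilon\ge B\gamma/4$. Substituting $B=\prod_{j=1}^{L+1}\gamma/(16(8k)^j)$ proves the lemma. ∎

*Proof of Theorem 5.3.* Fix $\delta\in(0,1/2)$. Write $\lambda=\lambda(\varepsilon)$ and $\kappa=e(1-\varepsilon)n+\lambda$, so that $\kappa\ge n$ and $\kappa\to\infty$.

If $\lambda\le\delta n$, then (5) gives $k_{\rm ex}\ge(1-\delta)\kappa-e$.

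Otherwise $n<\lambda/\delta$, and $\lambda\to\infty$. Take $m$ and $\gamma=e^{-Cn}$ from Lemma 5.5, and let $L=\lfloor(1-\delta)\lambda\rfloor$. Then $m+L=O_\delta(\lambda)$, so the right-hand side in Lemma 5.6 is at most
$$\tfrac12(1-\delta)^2\lambda^2\ln\lambda+O_\delta(\lambda^2).$$
By (1), this is eventually smaller than $\ln(1/\varepsilon)$. Hence $k_{\rm ex}>m+L\ge(1-\delta)\kappa-C-1$.

Since $\delta$ was arbitrary, the theorem follows. ∎

### 5.3 $r$-wise Independent Copies

**Theorem 5.7.** *For every $r\ge2$, we have $k_r(n,\varepsilon)\ge(1-o(1))\big((1-\varepsilon)n+\log_{\varphi_r}\ln(1/\varepsilon)\big)$.*

We need to make a prescribed pattern almost as likely as $r$-wise independence permits. The corresponding extremal problem for identically distributed bits is studied in [PYY11]. The following crude bound, proved in Appendix A, is enough here.

**Lemma 5.8.** *Let $\mu$ be a distribution on a finite set, and let $y_1,\dots,y_j$, with $j\le L$, satisfy $\sum_t\mu(y_t)\le1/2$. Let $\alpha$ be the minimum of $\prod_{t\in I}\mu(y_t)$ over $I\subseteq[j]$ with $|I|\le r$. There is an $r$-wise independent sequence of length $L$, with all marginals $\mu$, that begins with $y_1,\dots,y_j$ with probability at least $2^{-L-1}\alpha$.*

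*Proof of Theorem 5.7.* Fix $L\ge1$. We build an instance with $n-1+L$ copies. Let $\eta=32^{-L}$, and for $j\in[L+1]$ define
$$x_j=2+\sum_{i=\max\{1,j-r\}}^{j-1}x_i,\qquad q_j=\eta^{x_j},\qquad B=\frac{q_{L+1}}\eta,\qquad c_j=\frac{q_{L+1}}{q_j}.$$
The sequence $x_j$ is increasing, and $x_j+2\le4\varphi_r^j$. Indeed, this bound holds for $j\le2$, and for $j\ge3$ it follows by induction from $x_j+2\le\sum_{i=\max\{1,j-r\}}^{j-1}(x_i+2)$.

Each copy has a *type*. For each $j\in[L]$, the type is $b_j$ with probability $1/(4L)$ and $d_j$ with probability $q_j$. With the remaining probability $\beta\ge1/2$, the type is *ordinary*. An ordinary copy equals $\mathbf 1+\frac B{\beta L}\Lambda$, where $\Lambda$ is a fresh ladder with base $4n$.

The first $n-1$ types are independent of each other and of the rest. For the last $L$ types, apply Lemma 5.8 to each of the $L+1$ patterns and mix the resulting laws uniformly. All of these laws have the same $r$-wise marginals, so the copies are $r$-wise independent. The last $L$ copies begin with $z_j$ with probability at least
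$$\frac{2^{-L-1}}{4L(L+1)}\prod_{i=\max\{1,j-r\}}^{j-1}q_i\ \ge\ \eta\cdot\eta^{x_j-2}=\frac B{c_j}.\tag{7}$$

Since $\sum_{j\le L}q_jc_j=L\eta B\le B/(4L)$, the prophet's value satisfies
$$1+\Big(n-\frac12\Big)\frac BL\le\mathrm{OPT}\le n+1 .$$

Let $\sigma$ be the probability that the algorithm rejects the first $n-1$ copies. Only ordinary copies contain rewards above $1$, and their ladders are fresh martingales. So each of the first $n-1$ copies contributes at most $B/L$ to $\mathbb E[(\mathrm{ALG}-1)^+]$. Each later copy contributes at most $\sigma B/L$, because it is independent of the first $n-1$ copies jointly.

By Observation 5.2 and (7), $\mathbb E[(1-\mathrm{ALG})^+]\ge\sigma B$. Again $\sigma$ cancels, and $\mathbb E[\mathrm{ALG}]\le1+(n-1)B/L$. Thus, if $n-1+L$ copies suffice, then $\varepsilon\ge B/(2L(n+1))$, which gives
$$\ln\frac1\varepsilon\le\ln(n+1)+15L\varphi_r^{L+1}.\tag{8}$$

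If $\varepsilon<(n+1)^{-2}$, then $\varepsilon\to0$. Applying (8) with $L=\max\{1,k_r-n+1\}$ gives $k_r\ge n-1+(1-o(1))\log_{\varphi_r}\ln(1/\varepsilon)$.

Otherwise $n\to\infty$ and $\log_{\varphi_r}\ln(1/\varepsilon)=o(n)$. In this case the theorem follows from [EG24a, Proposition 6.1], which states that even independent copies require $k\ge(1-\varepsilon)n-1$. ∎

## A Missing Proofs

*Proof of Lemma 5.8.* If $j\le r$, independent draws suffice. Suppose that $j>r$. Let $P_0$ be the law of a random subset of $[j]$ that contains each $t$ independently with probability $\mu(y_t)$. For $I\subseteq[j]$, define
$$\nu(I)=\sum_{I\subseteq T\subseteq[j],\ |T|>r}(-1)^{|T\setminus I|},\qquad P=P_0+2^{-L-1}\alpha\,\nu .$$

If $|I|>r$, then $\nu(I)=\mathbf 1[I=[j]]$. If $|I|\le r$, then $|\nu(I)|\le2^L$ and $P_0(I)\ge\alpha\prod_t(1-\mu(y_t))\ge\alpha/2$. Hence $P$ is nonnegative, and $P([j])\ge2^{-L-1}\alpha$.

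By Möbius inversion, $\sum_{I\supseteq T}\nu(I)=\mathbf 1[|T|>r]$. So $P$ has total mass $1$, and it agrees with $P_0$ on the event $\{I\supseteq T\}$ whenever $|T|\le r$. Under $P$, the indicators $\mathbf 1[t\in I]$ are therefore $r$-wise independent, with means $\mu(y_t)$.

Draw $I\sim P$, and let the $t$-th term of the sequence be $y_t$ for $t\in I$. Draw all other terms independently: from $\mu$ conditioned on differing from $y_t$ if $t\le j$, and from $\mu$ if $t>j$. The resulting sequence has the required properties. ∎
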